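# Learning Deep Sigmoid Belief Networks in the Fully Connected Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sigmoid belief network* generates binary data through several layers of stochastic hidden units. Learning one from its outputs is among the oldest problems in deep learning, yet polynomial-time guarantees for multilayer binary networks have relied on sparse or tree-like wiring. In this work, we introduce **CLIMB** (**C**orrelation-weighted **L**ayerwise **I**nference in **M**ultilayer **B**elief networks), a spectral method for fully connected networks. We prove that it learns layer-normalized belief networks with Gaussian weights and sparsely active hidden layers. It recovers the state of every hidden unit in every sample exactly, and it estimates all weights and the output distribution to inverse-polynomial error. Its sample size and running time are bounded by a fixed polynomial in the width $n$. The layers may have equal widths, and the number of active units need only grow by a polylogarithmic factor from each layer to the next, which allows depth $\Theta(\log n/\log\log n)$. For exact recovery of the states, this growth condition is optimal up to logarithmic factors. To our knowledge, **CLIMB** is the first polynomial-time algorithm with such guarantees for fully connected belief networks with more than one hidden layer.

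## 1 Introduction

Many methods of unsupervised learning explain data through a hierarchy of hidden causes. The basic model of this kind is the sigmoid belief network of Neal (1992). A random binary vector is drawn at the top layer. Each unit of the next layer fires with a probability determined by a weighted sum of that vector, and the process continues down to an observed layer. Attempts to train such networks produced the wake-sleep algorithm (Hinton et al., 1995) and greedy layerwise pretraining (Hinton et al., 2006).

In the *belief network learning problem*, we see independent samples of the bottom layer and must recover the weights and the hidden states behind them. The networks used in practice are usually fully connected, so every unit depends on every unit above it. Moreover, the units of an intermediate layer are dependent, and their joint law is determined by the part of the network that has not yet been learned.

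### 1.1 Prior Work

Some restriction on the network is needed. Learning general generators is cryptographically hard (Kearns et al., 1994). Chen et al. (2022) prove a superpolynomial statistical query lower bound for ReLU generators with one hidden layer, and they ask for natural conditions under which deep generative models can be learned efficiently. Positive results for shallow models include noisy-or networks (Arora et al., 2017), one-layer ReLU generators (Wu et al., 2019), and smoothed polynomial generators (Chen et al., 2023). Guarantees for deeper hierarchies use tree structure (Mossel, 2016; Ren et al., 2026) or local patches (Allen-Zhu and Li, 2023).

The closest result is that of Arora et al. (2014), who learn deep networks of deterministic threshold units with random weights and sparse hidden activity. They infer the states of one hidden layer, fit the weights below it by supervised learning, and move up. We use the same outer loop. Their networks are *sparsely wired*: the main theorem takes degree $n^{c}$ with $0<c\le 1/5$, and the depth is bounded in terms of $c$. This sparsity is essential to their method, which detects units with a common parent and reconstructs the wiring from that relation. In a fully connected network, every two units share all of their parents.

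Arora, Liang and Ma (2015) removed the restriction on wiring. For a fully connected model with Gaussian weights, ReLU units and dropout, they show that the hidden states can be approximately inferred through up to three layers, provided the number of active units grows toward the output. Their inference procedure is given the weights, and they obtain no learning guarantee. This leaves open whether deep, fully connected random networks with sparse activity can be learned in polynomial time.

Our proof uses techniques from dictionary learning, where the data are a linear image of one sparse layer. Arora, Ge, Ma and Moitra (2015) weight a covariance matrix by correlations with chosen samples. Novikov and White (2022) show that a covariance weighted by squared correlations with one sample reveals the span of that sample's dictionary elements. They isolate single elements by intersecting these spans, and then read off the supports exactly. We use versions of these three steps. The division of the coordinates into three blocks is standard in multi-view moment methods (Anandkumar et al., 2014), and low-degree approximation of random networks appears in the supervised setting in Daniely et al. (2023).

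### 1.2 Our Contribution

We show that deep, fully connected random belief networks with layer normalization can be learned in polynomial time. The simplest case has $n$ units in each layer, at least $n^{\gamma}$ active units at the top, and activity growing by a factor $d$ per layer. Our theorem covers every $d\ge(\log n)^{C}$ and every depth for which at most half of the observed units fire on average. The exponent of the running time does not depend on the depth.

The units may be stochastic, so the outputs need not lie on any low-dimensional set. Recovery of the hidden states holds for every firing rule with a non-negligible linear component. The widths need not increase toward the output, and a hidden layer can be almost quadratically wider than the layer below it.

Our model is not identical to either of the two above. It has binary units, as in Arora et al. (2014), and dense Gaussian weights, as in Arora, Liang and Ma (2015). In both of those models, the firing pattern is unaffected by rescaling the layer above. Here normalization provides that invariance.

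### 1.3 Intuition

Let $h$ be a hidden layer with $K$ units and firing rate $p$, and let $x$ be its standardized version. Suppose for the moment that its coordinates are independent. Fix one sample $h_0$, which we call the *anchor*. The third moment of $x$ is diagonal, with entries close to $p^{-1/2}$, so

$$p\,\mathbb E\big[\langle x_0,x\rangle\,xx^T\big]\approx \operatorname{diag}(h_0). \tag{1.1}$$

If we observed a linear image $Dx$, the analogous statistic would be close to the projection onto the columns of $D$ that are active in the anchor. A product of several such matrices would retain the columns active in all of their anchors, and a well-chosen product would retain just one.

Two difficulties remain. The first is nonlinearity: when a unit fires at a small rate $q$, its linear part carries only about a $q$ fraction of its variance. We show that this part nevertheless dominates the weighted covariance in operator norm, once terms with a repeated index are discarded.

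The second difficulty is that (1.1) must hold for dependent hidden layers. Consider the weighted covariance of the layer $y$ below $h$. The terms with a repeated index contribute approximately $\operatorname{diag}(y_0)$. The terms with distinct indices contribute a faint copy of the matrix that describes $h_0$. A single estimate therefore serves two purposes. The algorithm isolates and rescales the faint copy in order to recover $h$. The analysis uses its faintness to show that $y$ again satisfies (1.1). States are recovered exactly and the bounds are renewed at every layer, so errors do not accumulate with depth.

## 2 Conventions and Data Model

We first define the networks. Let $\Pi$ be the orthogonal projection onto the complement of the all-ones vector. *Layer normalization* (Ba et al., 2016) is the map $\mathrm{LN}(h)=\Pi h/\|\Pi h\|$, with $\mathrm{LN}(h)=0$ when $\Pi h=0$.

**Definition 2.1 (Belief network).** A network with $L\ge1$ hidden layers has widths $n_0,\dots,n_L\le n$, a top rate $p_L$, measurable *links* $\sigma_\ell:\mathbb R\to[0,1]$, and weight vectors $w^{(\ell)}_i\in\mathbb R^{n_{\ell+1}}$ for $0\le \ell<L$ and $i\le n_\ell$. The top state $h^{(L)}$ has independent Bernoulli$(p_L)$ coordinates. Given the layers above it, $h^{(\ell)}\in\{0,1\}^{n_\ell}$ has independent coordinates with

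$$\mathbb P\big(h^{(\ell)}_i=1\big)=\sigma_\ell\big(\langle w^{(\ell)}_i,\mathrm{LN}(h^{(\ell+1)})\rangle\big).$$

The learner knows the widths, the links and $p_L$, and it receives $N$ independent samples of $h^{(0)}$. The hidden units can be identified only up to a permutation within each layer, which we call a *relabeling*. A weight vector $w$ affects the network only through $\Pi w$.

### 2.1 Notation and conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|h|$ for the number of ones in $h$. We take $N=n^{20}$ samples, indexed by $\omega\in[N]$. For a function $u$ of the sample, $\hat{\mathbb E}u=N^{-1}\sum_\omega u(\omega)$ is its empirical mean, $\bar u=u-\hat{\mathbb E}u$, and $\widehat{\operatorname{Var}}\,u=\hat{\mathbb E}\bar u^2$. The symbol $\mathbb E$ denotes a true expectation.

Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le(\log n)^{C}b$ with $C$ depending only on $\gamma$. Set

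$$R=(\log n)^{C_0},\qquad \eta=R^{-1/4}.$$

No exponent hidden in $\lesssim$ depends on $C_0$ or on the layer. We choose $C_0=C_0(\gamma)$ last, larger than a fixed multiple of all these exponents. Thus, for example, $a\lesssim\eta^2$ implies $|a|\le\eta$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly in the other parameters. We intersect polynomially many such events without comment.

### 2.2 Data Model

All weights are independent standard Gaussians, drawn once. Let $\xi\sim N(0,1)$. The *rate* of layer $\ell<L$ is $p_\ell=\mathbb E\sigma_\ell(\xi)$, and the *activity* of any layer is $s_\ell=p_\ell n_\ell$.

**Definition 2.2 (Admissible links).** A link $\sigma$ with rate $q\le1/2$ is *admissible* if $|\mathbb E[\xi\sigma(\xi)]|\ge q/\log n$.

The main examples are the *logistic* links $\sigma(t)=1/(1+e^{\tau-\beta t})$, where $\beta>0$ is a fixed constant, and the *threshold* links $\sigma(t)=\mathbf 1\{t>\tau\}$. Both are admissible for every $\tau\ge0$ (Appendix A.1). Multiplying a link by a positive constant below one preserves admissibility, so units with dropout are covered too.

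### 2.3 Recovery Conditions

We assume that all links are admissible and that the following conditions hold.

- **A.1 (Sparsity).** $s_L\ge n^\gamma$, and $p_\ell\le1/R$ for $\ell\ge1$.
- **A.2 (Growth).** For $1\le\ell\le L$, $\ s_{\ell-1}\ge R\,s_\ell\max\{1,n_\ell/n_{\ell-1}\}$.
- **A.3 (No abrupt jumps between hidden layers).** For $1\le\ell<L$, $\ Rs_\ell\le n_{\ell+1}$ and $Rp_\ell s_\ell^2\le s_{\ell+1}\min\{n_\ell,n_{\ell+1}\}$.

At equal widths, A.2 reads $p_{\ell-1}\ge Rp_\ell$, and A.3 adds only that $p_{\ell+1}\ge Rp_\ell^3$. Condition A.2 implies $L\le\log n$.

Most of the analysis concerns two adjacent layers. The *upper* layer $h$ has width $K$, rate $p$ and activity $s$. The *lower* layer $y$ has width $M$, rate $q$, activity $m$, link $\sigma$, and weight matrix $W$ with rows $w_i^T$. Put

$$x=\frac{h-p\mathbf 1}{\sqrt{p(1-p)}},\qquad f=\frac{y-q\mathbf 1}{\sqrt{q(1-q)}},\qquad z=\mathrm{LN}(h),\qquad \alpha=\frac{\mathbb E[\xi\sigma(\xi)]}{\sqrt{Kq(1-q)}}.$$

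The conditions give $s,m\ge n^\gamma$ and

$$p,\quad \frac sm,\quad \frac{Ks}{Mm}\ \le\ \eta^4. \tag{2.1}$$

If the lower layer is hidden, they also give

$$q,\quad \frac mK,\quad \frac{qm^2}{Ks},\quad \frac{q^2m}{s}\ \le\ \eta^4. \tag{2.2}$$

Since $y$ is binary,

$$|f_i|\le q^{-1/2}\le\sqrt n,\qquad f_i^2=1+bf_i,\qquad b=\frac{1-2q}{\sqrt{q(1-q)}}\le q^{-1/2}. \tag{2.3}$$

The next definition lists the properties that we propagate down the network. They concern the $N$ realized states, not their distribution.

**Definition 2.3 (Good layers).** The states $h(1),\dots,h(N)$ are *good* if the following hold.

- **G.1** $\big||h(\omega)|-s\big|\le\sqrt s\log n$ for every $\omega$.
- **G.2** $p\,|\langle x(\omega),x(\omega')\rangle|\le\eta\sqrt s$ for all $\omega\ne\omega'$.
- **G.3** $\|\hat{\mathbb E}xx^T-I\|\le\eta$.
- **G.4** $\widehat{\operatorname{Var}}(x^TBx)\le4\|B\|_F^2/p$ for every matrix $B$.
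- **G.5** $\big\|p\,\hat{\mathbb E}[\langle x(\omega_0),\bar x\rangle\,\bar x\bar x^T]-\operatorname{diag}h(\omega_0)\big\|\le\eta$ for every $\omega_0$.

A good layer with $p\le\eta^4$ and $s\ge n^\gamma$ has four further properties, verified in Appendix A.2.

- **C.1** $z=\theta\,\Pi x/\sqrt K$, where $|\theta(\omega)-1|\lesssim s^{-1/2}$. Also $\|x(\omega)\|^2\le2K$.
- **C.2** $\Pi/(2K)\preceq\hat{\mathbb E}zz^T\preceq2\Pi/K$.
- **C.3** For $\omega\neq\omega'$, the overlap $c=\langle z(\omega),z(\omega')\rangle$ satisfies $|sc-p\langle x(\omega),x(\omega')\rangle|\lesssim\eta$ and $|c|\le2\eta/\sqrt s$.
- **C.4** $\hat{\mathbb E}h_j>0$ and $\hat{\mathbb E}[h_ih_j]\le\frac12\hat{\mathbb E}h_j$ for all $i\ne j$.

## 3 Algorithm

### 3.1 Algorithm Overview

**CLIMB** starts at the observed layer. Given the states of a lower layer, it performs three steps and then moves up by one layer.

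1. **Weighted Covariance.** For each sample, compute a matrix that encodes its set of active upper units.
2. **Support Intersection.** Multiply these matrices to isolate each upper unit, and read off that unit's state in every sample.
3. **Weight Fitting.** Fit each lower unit to the recovered upper states.

### 3.2 Weighted Covariance

Choose disjoint blocks $I_1,I_2,I_3\subseteq[M]$, each of size $M'=\lfloor M/3\rfloor$, uniformly at random. For each anchor $\omega_0\in[N]$, compute

$$A(\omega_0)=\frac{p}{\alpha^4M'^2}\,\hat{\mathbb E}\Big[\big\langle f_{I_1}(\omega_0),\bar f_{I_1}\big\rangle\ \bar f_{I_2}\,\bar f_{I_3}^{\,T}\Big],\qquad Q(\omega_0)=A(\omega_0)A(\omega_0)^T. \tag{3.1}$$

Because the blocks are disjoint, no term has a repeated index.

### 3.3 Support Intersection

Let $S(\omega)=\{j:h_j(\omega)=1\}$. For a list of anchors $\mathcal A=(\omega_1,\dots,\omega_r)$, define

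$$\operatorname{size}(\mathcal A)=\text{the number of singular values of }Q(\omega_1)\cdots Q(\omega_r)\text{ above }1/2.$$

We will show that this equals $|S(\omega_1)\cap\dots\cap S(\omega_r)|$ for lists of logarithmic length. Call the function $\omega\mapsto h_j(\omega)$ the *row* of unit $j$. Given a collection $\mathcal F$ of rows already found, put

$$\operatorname{new}(\mathcal A)=\operatorname{size}(\mathcal A)-\#\{u\in\mathcal F: u(\omega)=1\text{ for all }\omega\in\mathcal A\}.$$

> **Algorithm 1: Support Intersection**
>
> **Input:** the matrices $Q(\omega)$ and the width $K$. **Output:** $K$ rows.
>
> Start with $\mathcal F$ empty and repeat the following $K$ times. Abort if a search fails.
>
> 1. Find $\omega$ with $\operatorname{new}(\omega)\ge1$, and set $\mathcal A=(\omega)$.
> 2. While $\operatorname{size}(\mathcal A)>1$, find $\omega$ with $\operatorname{new}(\mathcal A,\omega)\ge1$ and $\operatorname{size}(\mathcal A,\omega)-1\le\frac12(\operatorname{size}(\mathcal A)-1)$, and append it to $\mathcal A$.
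> 3. Add the row $\omega\mapsto\operatorname{size}(\mathcal A,\omega)$ to $\mathcal F$.
>
> **Return** $\mathcal F$.

### 3.4 Weight Fitting

The recovered rows determine $z(\omega)$ up to relabeling. For a logistic unit $i$, we minimize the convex function

$$F_i(v)=\hat{\mathbb E}\big[\log(1+e^{\beta\langle v,z\rangle-\tau})-\beta y_i\langle v,z\rangle\big]$$

over $v\perp\mathbf 1$ with $\|v\|\le n$, to additive error $n^{-17}$. For a threshold unit, we run the perceptron algorithm to find an affine halfspace consistent with the pairs $(z(\omega),y_i(\omega))$.

### 3.5 Time Complexity

We count arithmetic operations. Forming the empirical third moment and contracting it with every anchor takes $O(Nn^3)$ operations. Algorithm 1 evaluates $\operatorname{size}$ at most $O(NK\log n)$ times, each at a cost of $\tilde O(n^3)$. All hidden states are therefore obtained in $\tilde O(Nn^4)$ operations.

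Minimizing $F_i$ takes polynomial time by projected gradient descent. Section 5.7 shows that the perceptron can be stopped after $O(n^{50})$ updates. All of these exponents are absolute constants, and we have not tried to optimize them.

## 4 Main Results

We now state the main theorem, followed by the results from which it is assembled.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is a $C_0$ such that the following holds for all sufficiently large $n$. Consider a belief network with standard Gaussian weights and admissible links that satisfies A.1–A.3 with $R=(\log n)^{C_0}$. Given $n^{20}$ samples, **CLIMB** runs in time $n^{O(1)}$, with an absolute exponent. With probability at least $1-1/n$ over the weights, the samples and the blocks, the following statements hold after one relabeling.*

1. *The state of every hidden unit in every sample is recovered exactly.*
2. *The fitted weight vector $\hat w$ of every logistic unit satisfies $\|\hat w-\Pi w\|\le n^{-7}$.*
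3. *If each link is logistic or a threshold, the output distribution of the fitted network is within total variation distance $n^{-5}$ of the true one.*

The parameter $n$ is only an upper bound on the widths. Replacing it by a power of itself, and decreasing $\gamma$ accordingly, gives any inverse-polynomial accuracy.

**Corollary 4.2.** *Suppose that the links are admissible, all widths equal $n$, and $p_\ell=p_0d^{-\ell}$ with $p_0\le1/2$. The conclusions of Theorem 4.1 hold whenever $d\ge(\log n)^{C_0}$ and $np_L\ge n^\gamma$. In particular, the depth can be $\Theta(\log n/\log\log n)$.*

*Proof.* Conditions A.1 and A.2 are immediate. For $\ell\ge1$ we have $p_\ell\le1/d$, so $Rp_\ell^3\le Rp_\ell/d^2\le p_{\ell+1}$. This gives A.3. ∎

The next proposition, proved in Appendix A.7, shows that the factor $R$ in A.2 cannot be replaced by $1/(4\log n)$.

**Proposition 4.3.** *Suppose that $s_L\ge n^\gamma$, $p_L\le1/2$ and $s_{L-1}\le s_L/(4\log n)$. Then every estimator, even one given all the weights, recovers the top-layer states up to relabeling with probability $o(1)$.*

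### 4.1 Weighted Covariance

Let $D_2=W_{I_2}\Pi/\sqrt{M'}$ and $D_3=W_{I_3}\Pi/\sqrt{M'}$, where $W_I$ consists of the rows of $W$ indexed by $I$. In the next theorem the upper states are fixed, and probability refers to the weights and states of the lower layer.

**Theorem 4.4 (Weighted covariance).** *Suppose that the upper layer is good, the link is admissible, and (2.1) holds. There is an event $\mathcal E$ of probability at least $1-32n^{-2}$, not depending on the blocks, with the following property. For each fixed choice of blocks, w.o.p. either $\mathcal E$ fails or*

$$\max_{\omega_0}\big\|A(\omega_0)-D_2\operatorname{diag}(h(\omega_0))D_3^T\big\|\lesssim\eta,\qquad \max_{D\in\{D_2,D_3\}}\ \max_{|U|\le4s}\big\|(D^TD-I)_{U,U}\big\|\lesssim\eta. \tag{4.1}$$

### 4.2 Support Intersection

**Theorem 4.5 (Exact states).** *Suppose that the upper layer is good and both maxima in (4.1) are at most $\varepsilon=1/(100\log n)$. Then Algorithm 1 returns the $K$ rows of the upper layer in some order.*

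### 4.3 Propagation Through the Layers

**Theorem 4.6 (Propagation).** *Under the hypotheses of Theorem 4.4 together with (2.2), the lower layer is good with probability at least $1-33n^{-2}$. Under A.1, the top layer is good with the same probability.*

## 5 Proofs of Theoretical Guarantees

Until Section 5.7, we condition on a good upper layer. The lower *units*, each consisting of a weight vector and its $N$ states, are then independent and identically distributed. The proof of Theorem 4.4 has three parts.

1. **Polynomial surrogate.** We replace each unit by a polynomial of bounded degree in its weights.
2. **Expectation error.** We show that, after averaging over the weights, the statistic describes the active set of the anchor.
3. **Estimation error.** We bound the fluctuations caused by having finitely many units in each block.

### 5.1 Concentration Inequalities

We use two standard results.

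**Fact 5.1 (Hypercontractivity; Janson, 1997).** *If $P$ is a polynomial of degree at most $r$ in independent standard Gaussians and $t\ge2$, then $\|P\|_{L^t}\le(t-1)^{r/2}\|P\|_{L^2}$.*

Taking $t=\log^2n$ in Markov's inequality gives $|P|\lesssim\|P\|_{L^2}$ w.o.p., whenever $r$ depends only on $\gamma$.

**Fact 5.2 (Matrix Bernstein; Tropp, 2012).** *Let $X_k$ be independent symmetric $d\times d$ matrices with $\|X_k\|\le\Delta$, and let $v=\|\sum_k\mathbb EX_k^2\|$. For an absolute constant $C$ and every $t\ge1$, with probability at least $1-2de^{-t}$,*

$$\Big\|\sum_k(X_k-\mathbb EX_k)\Big\|\le C(\sqrt{vt}+\Delta t).$$

We always take $t=\log^2n$ and $d$ polynomial in $n$. For positive semidefinite summands we have $v\le\Delta\|\sum_k\mathbb EX_k\|$, so w.o.p.

$$\Big\|\sum_kX_k\Big\|\lesssim\Big\|\sum_k\mathbb EX_k\Big\|+\Delta. \tag{5.1}$$

Sometimes $\|X_k\|\le\Delta$ holds only w.o.p. We then apply these bounds to $X_k\mathbf 1\{\|X_k\|\le\Delta\}$. This truncation does not increase $\mathbb EX_k^2$, nor $\mathbb EX_k$ in the semidefinite case. It moves each mean by at most $(\mathbb E\|X_k\|^2\,\mathbb P(\|X_k\|>\Delta))^{1/2}$. This is negligible, since $\mathbb E\|X_k\|^2\le\operatorname{poly}(n)\Delta^2$ in each application.

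### 5.2 A Polynomial Surrogate

Let $H_r$ be the orthonormal Hermite polynomials, and put $a_r=\mathbb E[\sigma(\xi)H_r(\xi)]/\sqrt{q(1-q)}$ for $r\ge1$. Then $\sum_ra_r^2\le1$ and $\alpha=a_1/\sqrt K$. Set $r_0=\lceil40/\gamma\rceil$.

Hölder's inequality and Fact 5.1 with $t=\log n$ give $|\mathbb E[\sigma(\xi)H_r(\xi)]|\le q^{1-1/t}t^{r/2}\le eq\,t^{r/2}$. Together with admissibility, this yields

$$|a_r|\lesssim\sqrt q\lesssim|a_1|\quad(r\le r_0),\qquad \alpha^2\lesssim q/K\lesssim\alpha^2. \tag{5.2}$$

Let $\mathcal H$ be the direct sum of the spaces of symmetric tensors of orders $1,\dots,r_0$ over $\mathbb R^K$. Its dimension is polynomial in $n$. For unit vectors $u,u'$ and a standard Gaussian vector $w$,

$$\mathbb E\big[H_r(\langle w,u\rangle)H_{r'}(\langle w,u'\rangle)\big]=\mathbf 1\{r=r'\}\,\langle u,u'\rangle^r. \tag{5.3}$$

Hence $u^{\otimes r}\mapsto H_r(\langle w,u\rangle)$ extends to a linear isometry from $\mathcal H$ into $L^2$. We write this isometry as $v\mapsto\langle\Psi(w),v\rangle$. The vector $\Psi(w)$ has polynomial entries of degree at most $r_0$, its first summand is $w$, and $\mathbb E\Psi\Psi^T=I$.

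Let $\Psi_i=\Psi(w_i)$, and let $\boldsymbol\Psi_I$ be the matrix with rows $\Psi_i^T$ for $i\in I$. Define the *feature vector* $\Phi$ and the *surrogate* $g_i$ by

$$\Phi=\sqrt K\bigoplus_{r=1}^{r_0}\frac{a_r}{a_1}z^{\otimes r},\qquad g_i=\sum_{r=1}^{r_0}a_rH_r(\langle w_i,z\rangle)=\alpha\langle\Psi_i,\Phi\rangle.$$

By (5.3),

$$\mathbb E[f_i(\omega)\Psi_i]=\alpha\,\Phi(\omega). \tag{5.4}$$

The next two lemmas are proved in Appendices A.3 and A.4. The first defines the event $\mathcal E$ of Theorem 4.4.

**Lemma 5.3 (Surrogate moments).** *Let $\mathcal E$ be the event that*

$$\Big|\hat{\mathbb E}\prod_{i\in V}f_i-\hat{\mathbb E}\prod_{i\in V}g_i\Big|\le n^{-7}$$

*for every set $V$ of at most four units. Then $\mathbb P(\mathcal E)\ge1-32n^{-2}$. On $\mathcal E$, the centered empirical moments of $f$ and $g$ of orders two and three, with distinct indices, differ by $O(n^{-6})$.*

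**Lemma 5.4 (Hermite vectors).** *Fix $I\subseteq[M]$, an anchor $\omega_0$, a vector $u\in\mathcal H$, and a matrix $Z$ with $\dim\mathcal H$ rows and polynomially many columns. Then (a) holds, and (b)–(d) hold w.o.p.*

- *(a)* $\mathbb E\big[f_i(\omega_0)^2\|Z^T\Psi_i\|^2\big]\lesssim\|Z\|_F^2$.
- *(b)* $\|Z^T\Psi_i\|\lesssim\|Z\|_F$ *for every* $i$.
- *(c)* $\|\boldsymbol\Psi_IZ\|\lesssim\sqrt M\|Z\|+\|Z\|_F$.
- *(d)* $\big|\sum_{k\in I}\langle f_k(\omega_0)\Psi_k-\alpha\Phi(\omega_0),u\rangle\big|\lesssim\sqrt M\|u\|$.

### 5.3 Bounding Expectation Error

Let $J:\mathbb R^K\to\mathcal H$ send $v$ to $\Pi v$ in the first summand. The next lemma says that the centered features are nearly linear in $x$ along every direction. Its proof is in Appendix A.5.

**Lemma 5.5 (Feature bounds).**

- *(a)* $\|\Phi(\omega)\|^2\lesssim K$ *for every* $\omega$, *and* $\|\hat{\mathbb E}\Phi\Phi^T\|\lesssim1$.
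- *(b)* $\bar\Phi=J\bar x+\rho$, *where* $\|\hat{\mathbb E}\rho\rho^T\|\lesssim1/s$.
- *(c)* *If* $u:[N]\to\mathbb R$ *has* $\hat{\mathbb E}u=0$, *then* $\|\hat{\mathbb E}[u\Phi\Phi^T]\|_F^2$ *and* $\|\hat{\mathbb E}[u\bar\Phi\bar\Phi^T]\|_F^2$ *are both* $\lesssim\hat{\mathbb E}[u^2]/p$.

Define the weighted covariance in feature space by

$$\mathcal L(v)=p\,\hat{\mathbb E}\big[\langle v,\bar\Phi\rangle\,\bar\Phi\bar\Phi^T\big].$$

It is linear in $v$, and $\mathcal L(v)u=\mathcal L(u)v$. Parts (a) and (c) of Lemma 5.5 give

$$\|\mathcal L(v)\|\lesssim p\max_\omega|\langle v,\bar\Phi(\omega)\rangle|,\qquad \|\mathcal L(v)\|_F^2\lesssim p\,\hat{\mathbb E}\langle v,\bar\Phi\rangle^2\lesssim p\|v\|^2. \tag{5.5}$$

From now on, a subscript $0$ on $h$, $x$, $z$ or $\Phi$ denotes its value at the anchor $\omega_0$.

**Lemma 5.6 (Expectation error).** *For every anchor, $\|\mathcal L(\Phi_0)-J\operatorname{diag}(h_0)J^T\|\lesssim\eta$.*

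*Proof.* Put $c=\langle z_0,z\rangle$, and consider the two weights

$$t=p\langle x_0,x\rangle,\qquad t'=p\langle\Phi_0,\Phi\rangle=s\sum_{r\le r_0}(a_r/a_1)^2c^r.$$

At the sample $\omega_0$ itself, both weights are $\lesssim s$, and all vectors involved have squared norm $\lesssim K$. This sample therefore contributes $\tilde O(n^2/N)$ to each average below, which is negligible.

At every other sample, C.3 gives $|sc-t|\lesssim\eta$ and $sc^2\le4\eta^2$. By (5.2), it follows that $|t'-t|\lesssim\eta$. Also $|t|\le\eta\sqrt s$ by G.2. After centering we have, away from $\omega_0$,

$$|\bar t'-\bar t|\lesssim\eta,\qquad |\bar t|\lesssim\eta\sqrt s.$$

The first bound and Lemma 5.5(a) show that $\mathcal L(\Phi_0)=\hat{\mathbb E}[\bar t'\bar\Phi\bar\Phi^T]$ is within $\tilde O(\eta)$ of $\hat{\mathbb E}[\bar t\,\bar\Phi\bar\Phi^T]$ in operator norm. Next,

$$\bar\Phi\bar\Phi^T-J\bar x\bar x^TJ^T=\rho\bar\Phi^T+J\bar x\rho^T.$$

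By Cauchy–Schwarz, Lemma 5.5 and G.3, the $\bar t$-weighted average of the right side has norm $\lesssim\eta\sqrt s\cdot s^{-1/2}=\eta$. Finally, G.5 states that $\hat{\mathbb E}[\bar t\,\bar x\bar x^T]$ is within $\eta$ of $\operatorname{diag}(h_0)$. ∎

### 5.4 Bounding Estimation Error

We now prove Theorem 4.4. By a union bound, it suffices to treat one anchor.

*Passing to the surrogate.* Replace the three centered factors $\bar f$ in (3.1) by $\bar g$, leaving $f(\omega_0)$ unchanged. On $\mathcal E$, this changes $A(\omega_0)$ in operator norm by at most $p\alpha^{-4}\sqrt n\cdot O(n^{-6})\lesssim n^{-3/2}$. The resulting matrix is

$$\frac1{M'}\boldsymbol\Psi_{I_2}\,\mathcal L(\hat\Phi_0)\,\boldsymbol\Psi_{I_3}^T,\qquad\text{where}\quad\hat\Phi_0=\frac1{\alpha M'}\sum_{k\in I_1}f_k(\omega_0)\Psi_k.$$

Put $Z=\mathcal L(\hat\Phi_0)-J\operatorname{diag}(h_0)J^T$. Since $\boldsymbol\Psi_IJ=W_I\Pi$, the first bound of (4.1) will follow from

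$$\|\boldsymbol\Psi_{I_2}Z\boldsymbol\Psi_{I_3}^T\|\lesssim\eta M. \tag{5.6}$$

*The first block.* Write $\mathcal L(\hat\Phi_0)=\sum_{k\in I_1}X_k$, where $X_k=f_k(\omega_0)\mathcal L(\Psi_k)/(\alpha M')$. By (5.4), the mean of this sum is $\mathcal L(\Phi_0)$.

Lemma 5.4(b) gives $\max_\omega|\langle\Psi_k,\bar\Phi(\omega)\rangle|\lesssim\sqrt K$ w.o.p. Hence (5.5), (2.3) and (5.2) give

$$\|X_k\|\lesssim\frac{q^{-1/2}\,p\sqrt K}{|\alpha|M}\lesssim\frac sm.$$

For a unit vector $u$, we have $\mathcal L(\Psi_k)u=\mathcal L(u)\Psi_k$. Lemma 5.4(a) and (5.5) therefore give

$$\sum_{k\in I_1}\mathbb E\|X_ku\|^2\lesssim\frac{\|\mathcal L(u)\|_F^2}{\alpha^2M}\lesssim\frac{p}{\alpha^2M}\lesssim\frac sm.$$

By Fact 5.2 and Lemma 5.6, w.o.p.

$$\|Z\|\lesssim\eta+\sqrt{s/m}\lesssim\eta. \tag{5.7}$$

We also need the Frobenius norm of $Z$. Lemma 5.4(d) gives, w.o.p.,

$$\max_\omega|\langle\hat\Phi_0-\Phi_0,\bar\Phi(\omega)\rangle|\lesssim\frac{\sqrt{MK}}{|\alpha|M}\lesssim\frac K{\sqrt m}.$$

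Apply (5.5) to $\Phi_0$ and to $\hat\Phi_0-\Phi_0$, and use $|h_0|\le2s$. With (2.1), this gives

$$\|Z\|_F^2\lesssim s+\frac{pK^2}{m}=s+\frac{Ks}m\le2\eta^4M. \tag{5.8}$$

*The other two blocks.* The matrix $Z$ depends only on the units in $I_1$. By Lemma 5.4(b) and (c), w.o.p.

$$\|\boldsymbol\Psi_{I_2}Z\|\lesssim\sqrt M\|Z\|+\|Z\|_F,\qquad\|\boldsymbol\Psi_{I_2}Z\|_F\lesssim\sqrt M\|Z\|_F.$$

Now condition on the first two blocks and apply Lemma 5.4(c) to $I_3$ and $(\boldsymbol\Psi_{I_2}Z)^T$. We obtain

$$\|\boldsymbol\Psi_{I_2}Z\boldsymbol\Psi_{I_3}^T\|\lesssim M\|Z\|+\sqrt M\|Z\|_F.$$

Together with (5.7) and (5.8), this proves (5.6).

*Restricted isometry.* For $r\le M'$, the singular values of an $M'\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt{M'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt s\log n$ and a union bound over sets of at most $4s$ columns. Then w.o.p. $W_{I_2}/\sqrt{M'}$ preserves the norm of every $4s$-sparse unit vector $v$ up to $\tilde O(\sqrt{s/M})$.

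For such $v$, the vector $v-\Pi v$ is a multiple of $\mathbf 1$ with norm at most $2\sqrt p$. Moreover, $\|W_{I_2}\mathbf 1\|\le2\sqrt{M'K}$ w.o.p. Thus $\|D_2v\|=1+\tilde O(\eta^2)$, and the same holds for $D_3$. This gives the second bound of (4.1). ∎

### 5.5 Guarantees for Support Intersection

We prove Theorem 4.5. For $U\subseteq[K]$, let $E_U$ be the coordinate projection onto $U$, and let $P_U=D_2E_UD_2^T$. By G.1, every support $S(\omega)$ has at most $2s$ elements. For sets $U,U'$ of at most this size and $D\in\{D_2,D_3\}$, the hypothesis gives

$$\|DE_U\|^2\le1+\varepsilon,\qquad\|E_UD^TDE_{U'}-E_{U\cap U'}\|\le\varepsilon.$$

Combining these with the bound on $A(\omega)$, we get

$$\|P_UP_{U'}-P_{U\cap U'}\|\le2\varepsilon,\qquad\|Q(\omega)-P_{S(\omega)}\|\le5\varepsilon.$$

Let $U=S(\omega_1)\cap\dots\cap S(\omega_r)$ and $\delta_r=\|Q(\omega_1)\cdots Q(\omega_r)-P_U\|$. Then $\delta_1\le5\varepsilon$ and $\delta_{r+1}\le(1+6\varepsilon)\delta_r+8\varepsilon$. Therefore $\delta_r\le8r\varepsilon e^{6r\varepsilon}<1/4$ for $r\le2\log n$.

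The matrix $P_U$ has $|U|$ eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and its other eigenvalues vanish. It follows that $\operatorname{size}(\omega_1,\dots,\omega_r)=|U|$ for all lists of length at most $2\log n$.

Suppose inductively that $\mathcal F$ consists of the rows of fewer than $K$ distinct units. Then $\operatorname{new}(\mathcal A)$ counts the units of $U$ that have not been found. Step 1 succeeds because every unit is active in some sample, by C.4.

For Step 2, fix a unit $j\in U$ that has not been found, and average over the samples with $h_j(\omega)=1$. By C.4, the average of $|U\cap S(\omega)|-1$ is at most $(|U|-1)/2$. So a suitable $\omega$ exists.

After at most $\lceil\log_2n\rceil$ such steps, $U$ consists of a single new unit, and Step 3 returns its row. Every list used has length at most $\log_2n+3\le2\log n$. ∎

### 5.6 Guarantees for Propagation

We prove Theorem 4.6 by checking G.1–G.5 for $y$. All statements in this subsection hold w.o.p. on $\mathcal E$.

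The top layer can be viewed as a lower layer with the constant link $\sigma\equiv q$. In that case $g=0$, Lemma 5.3 still holds, and every term below that involves $g$, $K$ or $s$ is absent. Only $q\le\eta^4$ and $m\ge n^\gamma$ are then used, so we treat the two cases together.

Let $\mu_i=\hat{\mathbb E}f_i$ and $\Gamma=\hat{\mathbb E}gg^T$. We first claim that

$$|g_i(\omega)|\lesssim\sqrt q,\qquad|\mu_i|\lesssim\eta^4\sqrt q,\qquad\|\Gamma\|\lesssim\eta^4. \tag{5.9}$$

Lemmas 5.4(b) and 5.5(a) give $|g_i(\omega)|\lesssim|\alpha|\sqrt K$ and $|\hat{\mathbb E}g_i|\lesssim|\alpha|$. The first two bounds follow from (5.2), Lemma 5.3 and $K\ge n^\gamma$. For the third, apply Lemma 5.4(c) to $(\hat{\mathbb E}\Phi\Phi^T)^{1/2}$. This gives $\|\Gamma\|\lesssim\alpha^2(M+K)\lesssim m/K+q$, and (2.2) applies.

**G.1.** Each $|y(\omega)|$ is binomial with mean $m$, so this follows from Bernstein's inequality.

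**G.2.** Let $\omega\ne\omega'$ have overlap $c$. By (5.3), (5.2) and C.3,

$$\kappa:=\mathbb E[f_i(\omega)f_i(\omega')]=\sum_{r\ge1}a_r^2c^r,\qquad|\kappa|\lesssim q|c|+|c|^{r_0}\lesssim q/\sqrt s.$$

By (2.3), the product $f_i(\omega)f_i(\omega')$ is bounded by $1/q$ and has second moment $1+b^2\kappa\lesssim1$. Bernstein's inequality and (2.2) give

$$q\,|\langle f(\omega),f(\omega')\rangle|\lesssim\frac{qm}{\sqrt s}+q\sqrt M+1=\sqrt m\Big(\sqrt{\tfrac{q^2m}{s}}+\sqrt q+\tfrac1{\sqrt m}\Big)\lesssim\eta^2\sqrt m.$$

**G.3.** The diagonal entries of $\hat{\mathbb E}ff^T-I$ are $b\mu_i=\tilde O(\eta^4)$. Its other entries are within $n^{-7}$ of those of $\Gamma$. By (5.9), its norm is $\lesssim\eta^4$.

**G.4.** We use the following lemma, proved in Appendix A.6.

**Lemma 5.7 (Off-diagonal forms).** *W.o.p. on $\mathcal E$, every symmetric matrix $B$ with zero diagonal satisfies $\widehat{\operatorname{Var}}(f^TBf)\lesssim\eta^4\|B\|_F^2/q$.*

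Symmetrize a general $B$ and split off its diagonal. By (2.3), the diagonal contributes $\operatorname{tr}B+b\sum_iB_{ii}f_i$. By G.3, this has standard deviation at most $\sqrt{2/q}\,\|B\|_F$. By Lemma 5.7, the remainder has standard deviation at most $\|B\|_F/(2\sqrt q)$. Since $\sqrt2+\frac12<2$, G.4 follows.

**G.5.** Fix an anchor and put

$$T=q\,\hat{\mathbb E}[\langle f(\omega_0),\bar f\rangle\bar f\bar f^T],\qquad C=\hat{\mathbb E}\bar f\bar f^T,\qquad b_i=b-2\mu_i.$$

By (2.3), $\bar f_i^2$ equals $b_if_i$ plus a constant. Hence $\hat{\mathbb E}[\bar f_i^2\bar f_k]=b_iC_{ik}$ for every $k$. Let $C^\circ$ be the off-diagonal part of $C$, and let $\Lambda$ be the diagonal matrix with entries $qb_if_i(\omega_0)$. Sorting the terms of $T$ by their repeated indices gives

$$T=\operatorname{diag}\big(\Lambda_{ii}C_{ii}\big)+\big(\Lambda C^\circ+C^\circ\Lambda\big)+\operatorname{diag}\Big(qb_i\sum_{k\ne i}C_{ik}f_k(\omega_0)\Big)+T^\circ, \tag{5.10}$$

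where $T^\circ$ collects the terms with three distinct indices. We bound the four terms in turn.

*First term.* We have $qbf_i=(1-2q)(y_i-q)/(1-q)=y_i+O(q)$. By (5.9), it follows that $\Lambda_{ii}=y_i(\omega_0)+\tilde O(\eta^4)$ and $C_{ii}=1+b\mu_i-\mu_i^2=1+\tilde O(\eta^4)$. This term is therefore within $\tilde O(\eta^4)$ of $\operatorname{diag}y(\omega_0)$.

*Second term.* Up to $O(n^{-6})$ per entry, $C^\circ$ is the off-diagonal part of $\hat{\mathbb E}\bar g\bar g^T\preceq\Gamma$. Since $\|\Lambda\|\le2$, this term has norm $\lesssim\eta^4$.

*Third term.* Let $\Sigma=\hat{\mathbb E}\bar\Phi\bar\Phi^T$ and $u=\Sigma\Psi_i$. By Lemma 5.3,

$$\sum_{k\ne i}C_{ik}f_k(\omega_0)=\alpha^2\sum_{k\ne i}f_k(\omega_0)\langle\Psi_k,u\rangle+O(n^{-4}).$$

Lemma 5.5(a) gives $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\lesssim K$ and $\|\Sigma\Phi_0\|^2\lesssim K$. By Lemma 5.4(b), both $\|u\|$ and $|\langle\Phi_0,u\rangle|$ are $\lesssim\sqrt K$. Condition on unit $i$ and apply Lemma 5.4(d) to the other units. The main term above is

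$$\lesssim\alpha^2\sqrt K\big(|\alpha|M+\sqrt M\big)\lesssim\sqrt q\,\big(m/K+\sqrt{m/K}\big).$$

Since $q|b_i|\lesssim1$, the third term of (5.10) has norm $\lesssim\eta^2$.

*Fourth term.* A uniformly random choice of blocks places any ordered triple of distinct units in $I_1\times I_2\times I_3$ with the same probability, which is at least $1/30$. So $T^\circ$ is a constant multiple, by a factor of at most $30$, of the average over blocks of

$$\frac{q\alpha^4M'^2}{p}\,A(\omega_0),$$

where each matrix is placed in the rows $I_2$ and columns $I_3$. Each of these scaled matrices has norm at most $8n^4$, by (2.3).

For each fixed choice of blocks, Theorem 4.4 gives $\|A(\omega_0)\|\le2$ w.o.p. on $\mathcal E$. By Markov's inequality, w.o.p. on $\mathcal E$ this bound holds for all but an $n^{-10}$ fraction of the choices. Therefore

$$\|T^\circ\|\lesssim\frac{q\alpha^4M^2}{p}+n^{-6}\lesssim\frac{qm^2}{Ks}+n^{-6}\lesssim\eta^4.$$

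For the top layer, Lemma 5.3 gives $\|T^\circ\|=O(n^{-3})$ directly.

The errors in G.2, G.3 and G.5 are thus $\lesssim\eta^2$, where Definition 2.3 allows $\eta$. By the choice of $C_0$, the lower layer is good with the same constants as the upper layer. ∎

### 5.7 Guarantees for Weight Fitting

We now assemble the proof of Theorem 4.1.

*Hidden states.* Apply Theorem 4.6 from the top down to see that every hidden layer is good. Then apply Theorems 4.4 and 4.5 from the bottom up. The order in which a layer's rows are returned may depend on the data. However, the blocks are chosen uniformly at random, so in terms of the true labels they are uniform and independent of the network and the samples. Theorem 4.4 therefore applies at every stage. The total failure probability is $O(n^{-2}\log n)$, which proves part 1.

For the remaining parts, note that each $\langle w_i,z(\omega)\rangle$ is standard Gaussian given a good upper layer. There are at most $n^{21}\log n$ such variables. With probability $1-O(n^{-2})$, all units and samples therefore satisfy

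$$|\langle w_i,z(\omega)\rangle|\le10\sqrt{\log n},\qquad|\langle w_i,z(\omega)\rangle-\tau|\ge n^{-24},\qquad\|w_i\|\le n/2, \tag{5.11}$$

where the middle bound is required only for threshold units.

*Logistic units.* At $v^*=\Pi w_i$, the gradient of $F_i$ is

$$\beta\,\hat{\mathbb E}\big[(\sigma(\langle w_i,z\rangle)-y_i)\,z\big].$$

Given $w_i$ and the upper states, its summands are independent and centered. Hoeffding's inequality bounds coordinate $j$ by $\tilde O\big((\hat{\mathbb E}z_j^2/N)^{1/2}\big)$ w.o.p. So the gradient has norm $\tilde O(n^{-10})$.

Since $1/n\le q\le e^{-\tau+\beta^2/2}$, we have $0\le\tau\le\log n+O(1)$. The derivative of the standard logistic function at $t$ is at least $e^{-|t|}/4$. By (5.11) and C.2, $F_i$ is therefore $n^{-2-o(1)}$-strongly convex on the unit ball around $v^*$ in $\mathbf 1^\perp$.

On the sphere $\|v-v^*\|=n^{-7}$, it follows that

$$F_i(v)-F_i(v^*)\ge n^{-16-o(1)}-\tilde O(n^{-17})>n^{-17}.$$

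By convexity, the same lower bound holds outside the sphere. Every $n^{-17}$-approximate minimizer lies inside it, which proves part 2.

*Threshold units.* Since $q\ge1/n$, we have $\tau\le\sqrt{2\log n}$. By (5.11), the labeled points $(z(\omega),1)$ are separable with normalized margin at least $n^{-25}$. The perceptron thus stops after $O(n^{50})$ updates.

Given all the weights, the samples are independent. Affine halfspaces have VC dimension at most $n+1$. Hence, with probability $1-\delta$, every halfspace consistent with the sample has error $O((n\log N+\log(1/\delta))/N)$ (Blumer et al., 1989). Taking $\delta=n^{-4}$, every fitted threshold unit errs with probability at most $n^{-18}$ under the true law of the layer above it.

*Total variation.* Run the true and fitted networks from the same top state, coupling each unit optimally for as long as the layers above it agree. A given logistic unit causes a first disagreement with probability at most $\beta n^{-7}$. A given threshold unit does so with probability at most $n^{-18}$. There are at most $n\log n$ units, so the outputs differ with probability at most $n^{-5}$.

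The failure probabilities sum to less than $1/n$. This completes the proof of Theorem 4.1. ∎

## 6 Conclusion

We have shown that fully connected belief networks with Gaussian weights, layer normalization and sparse hidden activity can be learned layer by layer in polynomial time, at depths that grow with the width. The proof rests on one operator-norm estimate for a weighted covariance. That estimate both recovers the layer above and controls the dependence within the layer below.

Several restrictions remain. Without normalization, fluctuations in the number of active units pass from each layer to the next, and our proof does not control them. Condition A.3 excludes profiles in which higher layers dominate the third moment of a lower one, and A.1 excludes top layers with only polylogarithmically many active units. Proposition 4.3 shows that some condition like A.2 is needed to recover the states, but the weights may be learnable without it. Finally, the sample size $n^{20}$ comes from crude entrywise bounds, and it would have to be reduced greatly for the method to be practical.

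## Appendix A Technical Proofs

### A.1 Admissibility of the Standard Links

For a threshold link with $\tau\ge0$, we have $\mathbb E[\xi\sigma(\xi)]=q\,\mathbb E[\xi\mid\xi>\tau]\ge q\sqrt{2/\pi}$.

For a logistic link, integration by parts gives $\mathbb E[\xi\sigma(\xi)]=\beta\,\mathbb E[\sigma(\xi)(1-\sigma(\xi))]$. On $\{\xi\le0\}$, the integrand is at least $e^{\beta\xi-\tau}/4$. Since $q\le e^{-\tau+\beta^2/2}$, it follows that $\mathbb E[\xi\sigma(\xi)]\ge c_\beta q$ for a constant $c_\beta>0$. This exceeds $q/\log n$ for large $n$. ∎

### A.2 Proof of C.1–C.4

By G.1,

$$\|\Pi x\|^2=\frac{|h|(1-|h|/K)}{p(1-p)}=K\Big(1+O\Big(\frac{\log n}{\sqrt s}\Big)\Big).$$

The remaining component $\nu=\langle x,\mathbf 1\rangle/\sqrt K$ satisfies $|\nu|\le2\log n$. This gives C.1 with $\theta=\sqrt K/\|\Pi x\|$. Property C.2 follows from C.1 and G.3.

For two distinct samples, $sc=\theta\theta'(p\langle x,x'\rangle-p\nu\nu')$. By C.1 and G.2, this differs from $p\langle x,x'\rangle$ by $\tilde O(\eta+p)=\tilde O(\eta)$. Since $s\ge n^\gamma$, it follows that $s|c|\le2\eta\sqrt s$. This is C.3.

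Finally, apply the identity in (2.3) to $x$. With G.3, it gives $|\hat{\mathbb E}x_j|\le2\eta\sqrt p$, and so $|\hat{\mathbb E}h_j-p|\le2\eta p$. For $i\ne j$,

$$\hat{\mathbb E}[h_ih_j]=p(1-p)\hat{\mathbb E}[x_ix_j]+p\,\hat{\mathbb E}h_i+p\,\hat{\mathbb E}h_j-p^2\le p(\eta+3p).$$

This proves C.4. ∎

### A.3 Proof of Lemma 5.3

Let $e_i=f_i-g_i$. Then $\mathbb Ee_i(\omega)^2=1-\sum_{r\le r_0}a_r^2\le1$. For $\omega\ne\omega'$, the two states are independent given $w_i$. Hence (5.3) and C.3 give

$$|\mathbb E[e_i(\omega)e_i(\omega')]|=\Big|\sum_{r>r_0}a_r^2c^r\Big|\le n^{-\gamma r_0/2}\le\frac1N.$$

For the top layer, these entries are zero. In either case, the $N\times N$ second moment matrix of $e_i$ has norm at most $2$. So for every $u$ independent of unit $i$,

$$\mathbb E\big(\hat{\mathbb E}[ue_i]\big)^2\le\frac2N\,\mathbb E\hat{\mathbb E}u^2.$$

Replace the factors of $\prod_{i\in V}f_i$ by their surrogates one at a time. Each replacement changes the empirical mean by $\hat{\mathbb E}[ue_i]$, where $u$ is a product of independent factors with second moment at most one. The total change therefore has second moment at most $32/N$.

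Chebyshev's inequality and a union bound over at most $n^4$ sets give $\mathbb P(\mathcal E^c)\le32n^{18}/N=32n^{-2}$. The claim about centered moments follows by expanding them in uncentered moments and using $|f_i|\le\sqrt n$. ∎

### A.4 Proof of Lemma 5.4

For each column $u$ of $Z$, the polynomial $\langle\Psi_i,u\rangle$ has degree at most $r_0$ and $L^2$ norm $\|u\|$. Part (b) follows from Fact 5.1 by summing over the columns. Part (c) follows from (b) and (5.1), applied to the matrices $Z^T\Psi_i\Psi_i^TZ$, whose mean is $Z^TZ$.

For (a), let $t=\log n$. The variable $f_i(\omega_0)^2$ has mean one and is at most $n$, so its $L^{t/(t-1)}$ norm is at most $n^{1/t}=e$. Hölder's inequality and Fact 5.1 give

$$\mathbb E\big[f_i(\omega_0)^2\langle\Psi_i,u\rangle^2\big]\le e\,\|\langle\Psi_i,u\rangle\|_{L^{2t}}^2\lesssim\|u\|^2,$$

and we again sum over the columns.

The summands in (d) are centered by (5.4). They have variance $\lesssim\|u\|^2$ by (a), and w.o.p. they are $\lesssim q^{-1/2}\|u\|\le\sqrt M\|u\|$. Bernstein's inequality completes the proof. ∎

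### A.5 Proof of Lemma 5.5

We first show that every tensor $B$ of order $r\le2r_0$ satisfies

$$\hat{\mathbb E}\langle B,z^{\otimes r}\rangle^2\le\frac{2\|B\|_F^2}{K}\quad(r\ge1),\qquad\widehat{\operatorname{Var}}\langle B,z^{\otimes r}\rangle\lesssim\frac{\|B\|_F^2}{Ks}\quad(r\ge2). \tag{$*$}$$

Since $\|z\|=1$, we have $|\langle B,z^{\otimes r}\rangle|\le\|B(z,\cdot,\dots,\cdot)\|_F$. The first bound then follows from C.2.

We prove the second bound by induction on $r$. For $r=2$, let $B'=\Pi B\Pi$. By C.1,

$$Kz^TBz=x^TB'x+(\theta^2-1)\,x^TB'x.$$

The first term has variance at most $4\|B\|_F^2/p$ by G.4. Its mean is at most $2\sqrt K\|B\|_F$ in absolute value by G.3, so its second moment is $O(K\|B\|_F^2)$. The second term therefore has second moment $\lesssim(K/s)\|B\|_F^2=\|B\|_F^2/p$. Dividing by $K^2$ proves the case $r=2$.

For a tensor of order $r+1$ with slices $B_j$, write $\langle B,z^{\otimes(r+1)}\rangle=\langle u,z\rangle$, where $u_j=\langle B_j,z^{\otimes r}\rangle$. The inductive hypothesis and C.2 give

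$$\hat{\mathbb E}\langle u,z\rangle^2\le2\,\hat{\mathbb E}\|\bar u\|^2+2\,\hat{\mathbb E}\langle\hat{\mathbb E}u,z\rangle^2\lesssim\frac{\|B\|_F^2}{Ks}+\frac{\|\hat{\mathbb E}u\|^2}{K}.$$

By the first bound of $(*)$, $\|\hat{\mathbb E}u\|^2\le2\|B\|_F^2/K$. Since $s\le K$, this completes the induction.

We now deduce the lemma, using $|a_r/a_1|\lesssim1$. Part (a) follows from the definition of $\Phi$ and the first bound of $(*)$.

For (b), note that $\rho$ is the centered version of $\Phi-Jx$. The first summand of $\Phi-Jx$ is $(\theta-1)\Pi x$, whose second moment matrix has norm $\lesssim1/s$ by C.1 and G.3. Every other summand has covariance of norm $\lesssim1/s$ by $(*)$.

For (c), the form $\Phi^TB\Phi$ is $K$ times a sum of $r_0^2$ tensor forms in $z$. These have orders between $2$ and $2r_0$ and Frobenius norms $\lesssim\|B\|_F$. By $(*)$,

$$\widehat{\operatorname{Var}}(\Phi^TB\Phi)\lesssim\frac{K^2\|B\|_F^2}{Ks}=\frac{\|B\|_F^2}{p}.$$

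Replacing $\Phi$ by $\bar\Phi$ adds a constant and two linear forms. Their variance is $\lesssim\|B\|_F^2$, because (a) implies $\|\hat{\mathbb E}\Phi\|\lesssim1$. Part (c) now follows from Cauchy–Schwarz, taking the supremum over $\|B\|_F\le1$. ∎

### A.6 Proof of Lemma 5.7

Assume that $\|B\|_F=1$.

*Reduction to the surrogate.* Expand $(f^TBf)^2$ and substitute $1+bf_i$ for each $f_i^2$. The result is a multilinear polynomial of degree at most four, and the absolute values of its coefficients sum to at most $4n^3$. On $\mathcal E$, evaluating it at $g$ instead of $f$ changes its empirical mean by $O(n^{-4})$.

Put $v_i=1+bg_i-g_i^2$. The value of the polynomial at $g$ is

$$(g^TBg)^2+4\sum_iv_i(Bg)_i^2+2\sum_{i\ne j}B_{ij}^2v_iv_j.$$

Indeed, this is the second moment of a quadratic form in independent variables with means $g_i$ and variances $v_i$. As a polynomial identity, it holds for $v_i$ of either sign.

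By (5.9), $|v_i|\lesssim1$ and $\hat{\mathbb E}\|Bg\|^2\le\|\Gamma\|\le1$. Also, $(\hat{\mathbb E}f^TBf)^2$ and $(\hat{\mathbb E}g^TBg)^2$ differ by $O(n^{-4})$. Hence

$$\widehat{\operatorname{Var}}(f^TBf)\le\widehat{\operatorname{Var}}(g^TBg)+\tilde O(1).$$

Since $1\le\eta^4/q$, it remains to bound the variance of $g^TBg$.

*Decoupling.* For $I\subseteq[M]$, define

$$\lambda(I)=\sup_u\sum_{i\in I,\,j\notin I}\big(\hat{\mathbb E}[ug_ig_j]\big)^2,$$

where $u$ ranges over functions with $\hat{\mathbb E}u=0$ and $\hat{\mathbb E}u^2=1$. Since $B$ has zero diagonal, $g^TBg$ is four times the average, over all subsets $I$, of $\sum_{i\in I,j\notin I}B_{ij}g_ig_j$. By convexity and Cauchy–Schwarz, its variance is at most $16$ times the average of $\lambda(I)$. This bound does not depend on $B$.

Fix $I$, and condition on the units outside it. W.o.p. their submatrix of $\Gamma$ has norm at most one. The quadratic forms

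$$X_i(u)=\sum_{j\notin I}\big(\hat{\mathbb E}[ug_ig_j]\big)^2,\qquad i\in I,$$

are then independent and positive semidefinite, on a space of dimension less than $N$. Their norms are at most $\max_\omega g_i(\omega)^2\lesssim q$. Their common mean is $\alpha^2\sum_{j\notin I}Y_j$, where

$$Y_j(u)=\|\hat{\mathbb E}[ug_j\Phi]\|^2.$$

The forms $Y_j$ are in turn independent, and their norms are $\lesssim q$ w.o.p., by Lemma 5.5(a). By Lemma 5.5(c),

$$\mathbb EY_j(u)=\alpha^2\|\hat{\mathbb E}[u\Phi\Phi^T]\|_F^2\lesssim\alpha^2/p.$$

Two applications of (5.1), together with $M\alpha^2\lesssim m/K$ and (2.2), give w.o.p.

$$\lambda(I)\lesssim q+M\alpha^2\Big(q+\frac{M\alpha^2}{p}\Big)\lesssim1+\frac{m^2}{Ks}\lesssim\frac{\eta^4}{q}.$$

By Markov's inequality, w.o.p. this holds for all but an $n^{-10}$ fraction of the sets $I$. For the remaining sets, (5.9) gives $\lambda(I)\lesssim n^2$. Averaging over $I$ proves the lemma. ∎

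### A.7 Proof of Proposition 4.3

Let $r=s_L/(2\log n)$. W.o.p. no top state is constant. Given such states, each $|h^{(L-1)}(\omega)|$ is binomial with mean at most $r/2$, so w.o.p. all of them are at most $r$. The number of arrays of $N$ states with this property is at most $(n+1)^{rN}\le e^{0.6s_LN}$.

Fix the weights, the randomness used below layer $L-1$, and the randomness of the estimator. These are independent of the top states. The estimate is now a function of the states of layer $L-1$. Allowing for relabeling, the arrays just counted lead to correct answers for at most $n!\,e^{0.6s_LN}$ arrays of top states.

Since $p_L\le1/2$, each array of top states has probability at most $(1-p_L)^{n_LN}\le e^{-s_LN}$. The probability of success is therefore at most $n!\,e^{-0.4s_LN}+o(1)=o(1)$. ∎

## References

Z. Allen-Zhu and Y. Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. *ICLR*, 2023.

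A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15, 2014.

S. Arora, A. Bhaskara, R. Ge, and T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014. arXiv:1310.6343.

S. Arora, R. Ge, T. Ma, and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.

S. Arora, R. Ge, T. Ma, and A. Risteski. Provable learning of noisy-or networks. *STOC*, 2017.

S. Arora, Y. Liang, and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

J. Ba, J. Kiros, and G. Hinton. Layer normalization. arXiv:1607.06450, 2016.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

S. Chen, J. Li, and Y. Li. Learning (very) simple generative models is hard. *NeurIPS*, 2022. arXiv:2205.16003.

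S. Chen, J. Li, Y. Li, and A. Zhang. Learning polynomial transformations via generalized tensor decompositions. *STOC*, 2023.

A. Daniely, N. Srebro, and G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

G. Hinton, P. Dayan, B. Frey, and R. Neal. The "wake-sleep" algorithm for unsupervised neural networks. *Science*, 268, 1995.

G. Hinton, S. Osindero, and Y. W. Teh. A fast learning algorithm for deep belief nets. *Neural Computation*, 18, 2006.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

E. Mossel. Deep learning and hierarchical generative models. arXiv:1612.09057, 2016.

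R. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56, 1992.

A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.

Y. Ren, Y. Dandi, F. Krzakala, and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

S. Wu, A. Dimakis, and S. Sanghavi. Learning distributions generated by one-layer ReLU networks. *NeurIPS*, 2019.
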